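# Sharp Rates for Derivatives of a Monotone Regression Function When Only the Responses Are Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the $d$th derivative, $d\ge1$, of a nondecreasing regression function of Hölder smoothness $\beta=s+d$. The errors are i.i.d. Gaussian and independent of a stationary design whose density is bounded below. Strong mixing or $\rho$-mixing is imposed on the responses alone, with coefficients bounded by $a_m\downarrow0$. We prove that the minimax mean integrated squared error is at least of order

$$n^{-2s/(2\beta+1)}+\left(\frac{\log\log(n/a_n)}{\log(n/a_n)}\right)^{2s/\gamma},$$

where $\gamma=1$ if the slope has a positive lower bound and $\gamma=\beta$ otherwise. This order is attained when $\log(1/a_m)$ is regularly varying and, in the strong mixing case, $a_m$ decays at least polynomially. For every bound $(a_m)$, the i.i.d. rate is attainable if and only if $\log(1/a_n)\ge c\,n^{\gamma/(2\beta+1)}\log n$ for some $c>0$ and all large $n$. Without monotonicity, even i.i.d. responses do not permit uniformly consistent estimation.

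## Keywords

Derivative Estimation, Minimax Lower Bound, Mixing Responses, Moment Matching, Random Design

## 1. Introduction

Derivatives of a regression function are often the quantities of interest. The velocity and acceleration of a growth curve are standard examples, and such a curve is typically monotone. Suppose that we observe $(X_1,Y_1),\dots,(X_n,Y_n)$ with

$$Y_i=f(X_i)+\varepsilon_i,$$

and that $f^{(d)}$ has smoothness $s$. For independent data, Stone [1] showed that the optimal mean integrated squared error (MISE) has order $n^{-2s/(2s+2d+1)}$.

Much work has shown that i.i.d. rates survive weak dependence, sometimes up to logarithms. See Roussas and Yatracos [2] for derivatives, Chesneau [3] for wavelet methods under strong mixing, and Asin and Johannes [4] for adaptive estimation under $\beta$-mixing. In these papers the mixing assumption covers the design.

Hosseinioun [5], using the warped wavelets of Kerkyacharian and Picard [6], states Stone's rate under exponential strong mixing and under $\rho$-mixing with no prescribed speed. A distinctive feature of [5] is that both conditions concern the responses $(Y_i)$ alone, although the proofs apply covariance inequalities to the pairs $(X_i,Y_i)$. We ask what mixing of the responses really permits, and how far its speed can be relaxed.

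For unrestricted smooth $f$ it does not permit uniformly consistent estimation (Theorem 4.3). For monotone $f$ there is a sharp answer. Assume i.i.d. Gaussian errors independent of the design, and a design density bounded below. Put $\beta=s+d$. Let $\gamma=1$ for the class with $f'\ge\lambda>0$, and $\gamma=\beta$ for the class with $f'\ge0$. Under either type of mixing, Theorems 4.1 and 4.2 give the following orders.

| Bound on the mixing coefficients of $(Y_i)$ | Minimax MISE |
|---|---|
| $\exp(-m^\theta)$, $\theta>\gamma/(2\beta+1)$ | $n^{-2s/(2\beta+1)}$ |
| $\exp(-m^\theta)$, $0<\theta\le\gamma/(2\beta+1)$ | $(n^{-\theta}\log n)^{2s/\gamma}$ |
| $m^{-\theta}$, any $\theta>0$ | $(\log\log n/\log n)^{2s/\gamma}$ |

Thus the exponential condition can be relaxed to a precise stretched exponential one, and no further. In contrast, summable strong mixing coefficients suffice for Stone's rate when they are imposed on the design (Remark 4.1). The reason for the difference is that Gaussian noise can hide long memory in the design.

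The closest work in technique is that of Rigollet and Weed [7], who obtained the rate $\log\log n/\log n$ in uncoupled isotonic regression by moment matching. Unbiased Hermite estimates and moment comparison of Gaussian mixtures go back to [8]-[10], and we use both. In our problem the pairs are observed, and it is the dependence that has to be deconvolved. The new ingredients are a covering inequality for a hidden stationary signal (Proposition 4.2) and a moment matching construction that preserves smoothness and the design marginal (Proposition 4.3). To our knowledge, minimax rates under mixing of the responses alone have not been determined before.

Section 2 gives the assumptions and Section 3 the estimator. Section 4 contains the results and their proofs.

## 2. Assumptions

Fix an integer $d\ge1$ and numbers $s>0$, $0\le\lambda<M$ and $0<g_0\le1$. Put $\beta=s+d$ and $r=\lceil\beta\rceil-1$. For $f$ on $[0,1]$, let $\|f\|_\beta$ be the maximum of $\|f\|_\infty,\dots,\|f^{(r)}\|_\infty$ and the $(\beta-r)$-Hölder seminorm of $f^{(r)}$. Define

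$$\mathcal F_\lambda=\{f:\|f\|_\beta\le M,\ f'\ge\lambda\},\qquad \gamma=\begin{cases}1,&\lambda>0,\\ \beta,&\lambda=0,\end{cases}\qquad \kappa_*=\frac{\gamma}{2\beta+1}.$$

Except in Theorem 4.3(ii), we assume the following.

**Model (A).** The sequence $(X_i)_{i\in\mathbb Z}$ is strictly stationary, with a density $g\ge g_0$ on $[0,1]$. The errors are i.i.d. $N(0,1)$ and independent of this sequence.

Let $(a_m)$ be a nonincreasing sequence in $(0,1]$ that tends to zero. Write $\mathcal A=\sigma(Y_i:i\le0)$ and $\mathcal B_m=\sigma(Y_i:i\ge m)$.

**Condition 1.** For all $m\ge1$,

$$\alpha_m=\sup_{A\in\mathcal A,\,B\in\mathcal B_m}|P(A\cap B)-P(A)P(B)|\le a_m.$$

**Condition 2.** For all $m\ge1$,

$$\rho_m=\sup_{U\in L^2(\mathcal A),\,V\in L^2(\mathcal B_m)}|\operatorname{corr}(U,V)|\le a_m.$$

Condition 2 implies Condition 1. Set

$$R_n^\alpha=\inf_{\hat f^{(d)}}\ \sup\ E\int_0^1(\hat f^{(d)}-f^{(d)})^2dx,$$

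where the supremum is over all $f\in\mathcal F_\lambda$ and all design processes satisfying (A) and Condition 1. Define $R_n^\rho$ in the same way with Condition 2, so that $R_n^\rho\le R_n^\alpha$. We also put

$$k_n=\frac{\log(n/a_n)}{\log\log(n/a_n)},\qquad L_m=\max\{e,\log(1/a_m)\},\qquad \Gamma_m=\frac{L_m}{\log L_m}.$$

Constants $c,C>0$ may depend on the fixed parameters and on the sequence $(a_m)$. They do not depend on $n$, $f$ or the design process. Throughout, $n$ is sufficiently large.

## 3. Warping and Estimation Framework

Suppose that the design distribution function $G$ is known, continuous and strictly increasing. Replacing $X_i$ by $G(X_i)$ makes the design uniform and leaves the responses unchanged. Our lower bounds use uniform marginals. All results therefore apply to the warped function $f\circ G^{-1}$ of [5] [6], with no bound on $g$, when the smoothness and slope assumptions are placed on that function.

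We use an estimator that takes account of gaps in the observed design. Split each dyadic interval $I\subset[0,1]$ of length $H$ into $2r+1$ equal parts, and call the $r+1$ odd-numbered parts its *pieces*. Call $I$ *filled* if every piece contains at least $c_0nH$ design points, where $c_0=g_0/(12(2r+1))$.

For filled $I$, choose one observation in each piece and interpolate by a polynomial of degree at most $r$. Let $\tilde f_I$ be the average over all choices. The pieces are separated by $H/(2r+1)$. Hence, for $x\in I$, an observation in a piece containing $n'$ points has weight at most $CH^{-d}/n'$ in absolute value in $\tilde f_I^{(d)}(x)$. Polynomials of degree at most $r$ are reproduced. Conditionally on the design, Taylor's formula therefore gives

$$|\text{bias}|\le C_1H^s,\qquad \text{variance}\le Cn^{-1}H^{-2d-1},\tag{3.1}$$

with $C_1$ depending only on $r$ and $M$.

Take a power of two $h_n\asymp n^{-1/(2\beta+1)}$. Let $I(x)$ be the shortest filled dyadic interval that contains $x$ and has length $H(x)\ge h_n$. Apply soft thresholding [11] at the level of the bias:

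$$\hat f^{(d)}(x)=\operatorname{sign}\big(\tilde f^{(d)}_{I(x)}(x)\big)\Big(\big|\tilde f^{(d)}_{I(x)}(x)\big|-C_1H(x)^s\Big)_+.\tag{3.2}$$

If there is no such interval, set $\hat f^{(d)}(x)=0$ and $H(x)=\infty$. The estimator uses $d,s,M,g_0$, but not $g$, $\lambda$ or $(a_m)$.

Soft thresholding is 1-Lipschitz. Applied to the conditional mean, it returns a number between $0$ and $f^{(d)}(x)$ that is within $2C_1H(x)^s$ of $f^{(d)}(x)$. By (3.1),

$$E\int_0^1(\hat f^{(d)}-f^{(d)})^2\le Ch_n^{2s}+2E\int_0^1\Delta^2,\qquad \Delta(x)=\min\{|f^{(d)}(x)|,\,2C_1H(x)^s\}.\tag{3.3}$$

## 4. Optimality Results

Put $Z_t=f(X_t)$ and $\Theta_t=\arccos(Z_t/M)$. Let $\nu$ be the law of $Z_0$, and $\nu_n$ the empirical measure of $Z_1,\dots,Z_n$. Let $\mathcal T_k$ be the set of even trigonometric polynomials of degree at most $k$ with values in $[0,1]$. The first two propositions use only that $(Z_t)$ is stationary, bounded by $M$ and independent of the errors.

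**Proposition 4.1.** *Assume Condition 1 and fix positive integers $p,R$. There are $c_*\in(0,1]$ and $C$ with the following property. Let $\Pi,\Pi'$ be products of at most $p$ factors in total, each of the form $P(\Theta_t)$ for some $P\in\mathcal T_k$. Suppose that all times in $\Pi'$ exceed all times in $\Pi$ by at least $m\ge1$. If $k\le c_*\Gamma_m$, then*

$$|\operatorname{Cov}(\Pi,\Pi')|\le Ck^{-R}.$$

For $k=1$ this bound is trivially true, whatever the times.

**Proof of Proposition 4.1.** For $P\in\mathcal T_k$, the Chebyshev expansion gives $P(\Theta_t)=\sum_{j\le k}b_jZ_t^j$ with $\sum|b_j|\le C^k$. The Hermite polynomials are $He_j(y)=E(y+\mathrm i\varepsilon_0)^j$. They satisfy $E\,He_j(z+\varepsilon_0)=z^j$ and, for $|z|\le M$ and $j\geq1$, $\|He_j(z+\varepsilon_0)\|_4\le(Cj)^j$. Hence $\tilde P=\sum b_jHe_j$ satisfies

$$E[\tilde P(Y_t)\mid Z]=P(\Theta_t),\qquad E[\tilde P(Y_t)^4\mid Z]\le(Ck)^{4k}.\tag{4.1}$$

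Merge the factors that have the same time, and then replace each factor by its version (4.1). The $Y_t$ are independent given the sequence $Z$, so the covariance is unchanged.

Davydov's inequality [12] states that $|\operatorname{Cov}(U,V)|\le8\alpha_m^{1/2}\|U\|_4\|V\|_4$ for $U$ and $V$ measurable with respect to $\mathcal A$ and $\mathcal B_m$. It gives

$$|\operatorname{Cov}(\Pi,\Pi')|\le Ce^{-L_m/2}(Cpk)^{pk}.$$

If $k\le c_*\Gamma_m$, then $k\log k+k\le2c_*L_m$. For small $c_*$ it follows that $(Cpk)^{pk}k^R\le e^{L_m/2}$. ∎

The next result bounds the mass of the hidden signal that the sample underrepresents at resolution $\delta$.

**Proposition 4.2.** *Let $0<\kappa<1/2$ and $0<b<1/\kappa$. Under Condition 1, put*

$$N=\min_{1\le m\le n}\Gamma_m(n/m)^\kappa.$$

*Under Condition 2, one may take either this value or $N=\log n/\log\log n$. Let $0<\delta\le1$. Let $V_i$ be finitely many disjoint Borel sets, each containing the open $\delta$-neighbourhood of a Borel set $W_i$. Then*

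$$E\sum_i\Big(\tfrac12\nu(W_i)-\nu_n(V_i)\Big)_+\le C(\delta N)^{-b}.\tag{4.2}$$

**Proof of Proposition 4.2.** *Step 1: reduction to polynomials.* Divide $[0,\pi]$ into $Q=\lceil4\pi M/\delta\rceil$ equal cells $J_j$ with centres $\theta_j$. Put $\omega=N/Q\asymp\delta N$. The left side of (4.2) is at most $1/2$, so we may assume that $\omega$ exceeds a large constant.

Choose $\epsilon\in(0,1)$ and integers $p\ge3$, $R\ge2$ such that

$$(1-\epsilon)(1-1/p)/\kappa\ge b,\qquad \epsilon R\ge b.$$

Put $K=\lceil Q\omega^\epsilon\rceil$, so that $Q\le K\le2N\omega^{\epsilon-1}$. Write $|\cdot|$ for distance to $0$ on the circle. Let $\xi$ have the Jackson density, proportional to $(\sin(K'\theta/2)/\sin(\theta/2))^{2R}$ with $K'=\lfloor K/R\rfloor+1$. This density has degree at most $K$, and $\Pr(|\xi|>t)\le C(Kt)^{-R}$. The functions $P_j(\theta)=\Pr(|\theta+\xi|\in J_j)$ therefore belong to $\mathcal T_K$ and satisfy

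$$P_j(\theta)\le C(1+Q|\theta-\theta_j|)^{-2},\qquad\theta\in[0,\pi].\tag{4.3}$$

Write $w_j=EP_j(\Theta_0)$ and $\hat w_j=n^{-1}\sum_{t=1}^nP_j(\Theta_t)$.

Let $S_i$ be the union of the cells whose images under $M\cos(\cdot)$ meet the closed $\delta/4$-neighbourhood of $W_i$. These images have length at most $\delta/4$, so the $S_i$ are disjoint. When $|\xi|\le\pi/Q$,

$$Z_t\in W_i\ \Longrightarrow\ |\Theta_t+\xi|\in S_i\ \Longrightarrow\ Z_t\in V_i.$$

Average over an independent $\xi$ and sum over $i$. This gives

$$\sum_i\Big(\tfrac12\nu(W_i)-\nu_n(V_i)\Big)_+\le2\Pr(|\xi|>\pi/Q)+\sum_j\big(\tfrac12w_j-\hat w_j\big)_+.\tag{4.4}$$

The first term is at most $C\omega^{-b}$. Steps 2 and 3 bound the last sum for the first choice of $N$.

*Step 2: moments of block averages.* Take $c_*$ from Proposition 4.1, with $p$ factors and exponent $\max(p,2R+2)$. Put

$$T=\big\lceil n(K/(c_*N))^{1/\kappa}\big\rceil.$$

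Since $N\le\Gamma_1n^\kappa$ and $\omega$ is large,

$$T\le n,\qquad K\le CT^\kappa,\qquad T/n\le C\omega^{-(1-\epsilon)/\kappa},\qquad c_*\Gamma_m\ge K(m/T)^\kappa\quad(1\le m\le T).\tag{4.5}$$

Let $A_j=T^{-1}\sum_{t=1}^TP_j(\Theta_t)$. We claim that

$$\sum_j\|A_j\|_p\le C.\tag{4.6}$$

Put $\Phi_k(\theta)=\sin^2(k\theta/2)/(k\sin(\theta/2))^2$. Then $\Phi_k(\theta)+\Phi_k(\theta+\pi/k)\asymp(1+k|\theta|)^{-2}$. Translating and symmetrizing gives $U_{j,k}\in\mathcal T_k$ with

$$U_{j,k}(\theta)\asymp(1+k|\theta-\theta_j|)^{-2}\quad\text{on }[0,\pi].$$

By (4.3), $P_j\le CU_{j,k}$ for $k\le Q$. Fix $\zeta\in(1,1/(2\kappa))$ and define

$$\Lambda_j(k)=EU_{j,k}(\Theta_0)+1/k,\qquad \Lambda_j^*=\max_{1\le k\le Q}(k/Q)^\zeta\Lambda_j(k).$$

For $k\le Q$ we have $\sum_j\Lambda_j(k)\le CQ/k$. Also, $\Lambda_j(k)$ changes by a bounded factor over each dyadic range of $k$. Summing over dyadic $k$ gives $\sum_j\Lambda_j^*\le C$.

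Consider times $1\le t_1\le\dots\le t_p\le T$ with gaps $u_i=t_{i+1}-t_i$. Let $m_i$ be the smallest gap adjacent to $t_i$, and put

$$Q_i=\max\{1,\lfloor Q(m_i/T)^\kappa\rfloor\}.$$

By (4.5), $Q/Q_i\le C(T/(1+m_i))^\kappa$. For every run $\mathcal I$ of consecutive indices,

$$E\prod_{i\in\mathcal I}U_{j,Q_i}(\Theta_{t_i})\le C\prod_{i\in\mathcal I}\Lambda_j(Q_i).\tag{4.7}$$

This is clear for a single index. Otherwise split the run at its largest gap $u$. Every $i\in\mathcal I$ has $m_i\le u$. By (4.5), $k=\max_{\mathcal I}Q_i$ is either $1$ or at most $c_*\Gamma_u$. Proposition 4.1 shows that factorizing the expectation at this gap costs at most $Ck^{-p}\le C\prod_{\mathcal I}\Lambda_j(Q_i)$. Thus (4.7) follows by induction.

Each gap is adjacent to two times, so

$$E\prod_{i=1}^pP_j(\Theta_{t_i})\le C(\Lambda_j^*)^p\prod_{i=1}^{p-1}\Big(\frac T{1+u_i}\Big)^{2\zeta\kappa}.$$

Since $2\zeta\kappa<1$, the sum over each gap is at most $CT$. Hence $EA_j^p\le C(\Lambda_j^*)^p$, which proves (4.6).

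*Step 3: the lower tail of $\hat w_j$.* The average of $P_j(\Theta_t)$ over $2T$ consecutive times has $L^2$ norm at most $\|A_j\|_2$. As $P_j\ge0$, this implies

$$\sum_{|m|<T}E[P_j(\Theta_0)P_j(\Theta_m)]\le4T\,EA_j^2.$$

Proposition 4.1 applies to all lags $m\ge T$. With $p'=p/(p-1)$, Hölder's inequality gives

$$\operatorname{Var}\hat w_j\le\frac{4T}nEA_j^2+CK^{-2R-2}\le\frac{4T}n\,w_j^{2-p'}\|A_j\|_p^{p'}+CK^{-2R-2}.$$

Use Chebyshev's inequality and $\min(1,y+y')\le y^{1/p'}+(y')^{1/2}$ to obtain

$$E\big(\tfrac12w_j-\hat w_j\big)_+\le w_j\min\{1,4w_j^{-2}\operatorname{Var}\hat w_j\}\le C(T/n)^{1/p'}\|A_j\|_p+CK^{-R-1}.$$

By (4.5) and (4.6), the sum over $j$ is at most $C\omega^{-b}$.

*Step 4: Condition 2 with $N=\log n/\log\log n$.* We use the doubling argument for $\rho$-mixing sums, as in [13]. Let $v_l$ be the standard deviation of $\sum_{t=1}^l\tilde P_j(Y_t)$, and fix $m_0$ with $a_{m_0}\le1/10$. Separating two blocks of length $l$ by $m_0$ places gives

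$$v_{2l}\le\sqrt{2.2}\,v_l+2m_0v_1.$$

Iteration and the binary expansion of $n$ yield $v_n\le Cn^{3/4}v_1$. For large $\omega$ we have $K\le N/20$. By (4.1),

$$\operatorname{Var}\hat w_j\le v_n^2/n^2\le Cn^{-1/2}(CK)^{2K}\le Cn^{-1/4}.$$

The last sum in (4.4) therefore has expectation at most $CQn^{-1/8}\le CN^{-b}\le C\omega^{-b}$. ∎

We now construct the alternatives for the lower bounds.

**Proposition 4.3.** *For every large integer $k$, there are $B\le M$ and probability densities $p_0,p_1,\mu$ on $[-B,B]$ with the following properties. The $p_i$ are smooth and positive, with distribution functions $F_i$ and inverses $f_i=F_i^{-1}$, and:*

*(a) $f_0,f_1\in\mathcal F_\lambda$, $\ \|f_0^{(d)}-f_1^{(d)}\|_2\ge ck^{-s/\gamma}$ and $\|f_0-f_1\|_\infty\le C/k$;*

*(b) $p_0,p_1,\mu$ have the same moments up to order $k$;*

*(c) $\mu\le2p_i$ for $i=0,1$, and $F_0=F_1$ wherever $\mu>0$.*

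**Proof of Proposition 4.3.** *Step 1: a reference curve.* If $\lambda>0$, put

$$\eta=(\lambda+M)/2,\qquad h=1/(2k),\qquad v=0.$$

If $\lambda=0$, fix a smooth nondecreasing $v$ that vanishes on $[1/4,3/4]$ and satisfies $v(1-x)=-v(x)$, $v(1)>0$ and $\|v\|_\beta\le M/2$. In this case put

$$h=(v(1)/k)^{1/\beta},\qquad\eta=h^{\beta-1}.$$

Set $f_*(x)=\eta(x-\frac12)+v(x)$, $B=f_*(1)$, $F_*=f_*^{-1}$ and $p_*=F_*'$. In both cases $B\asymp1$ and

$$h\asymp k^{-1/\gamma},\qquad k\eta h\le B,\qquad h^{\beta-1}\le\eta\le2B,\qquad p_*\le Ck,\qquad\|f_*\|_\beta\le M-c.$$

Fix nonzero $\chi,\tilde\chi\in C_c^\infty((1/4,3/4))$ with $0\le\tilde\chi\le1$ and $\tilde\chi=1$ on the support of $\chi$. Fix smooth $1$-periodic functions $\psi\not\equiv0$ and $\tilde\psi$ of mean zero, with $-1\le\tilde\psi\le1/2$ and $\tilde\psi=-1$ on the support of $\psi$. Define

$$u(x)=\chi(x)\psi(x/h),\qquad w(x)=\tilde\chi(x)\tilde\psi(x/h).$$

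Thus $w=-1$ wherever $u\ne0$. Let $T_j$ be the Chebyshev polynomials. For every $R$, uniformly in $0\le j\le k$,

$$\int_0^1u\,T_j(f_*/B)\,dx=O(k^{-R}),\qquad\int_0^1w\,T_j(f_*/B)\,dx=O(k^{-R}).\tag{4.8}$$

To see this, expand $\psi$ and $\tilde\psi$ in Fourier series. On $[1/4,3/4]$, the phases that occur are

$$2\pi lx/h\pm j\arccos\big(\eta(x-\tfrac12)/B\big),\qquad l\ne0.$$

The argument of $\arccos$ lies in $[-1/2,1/2]$, and $j\eta/B\le1/h$. The first derivative of the phase is therefore at least $|l|/h$ in absolute value, and the higher derivatives are $O(1/h)$. Repeated integration by parts proves (4.8).

*Step 2: exact cancellation of moments.* Put $D_0=u\circ F_*$ and $b_j=\int D_0(z)T_j(z/B)\,dz$. By (4.8), $b_j=O(k^{-R})$ for $j\le k$ and every $R$.

Let $A$ be a large constant, to be fixed below. Take a smooth even $2\pi$-periodic function $\phi$ of mean one, supported within $k^{-A}$ of the odd multiples of $\pi$. Choose it so that each derivative is polynomially bounded in $k$. Define $D_1$ by

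$$D_1(B\cos\theta)=\frac{\phi((2k+2)\theta)}{\pi B\sin\theta}\Big(b_0+2\sum_{j=1}^kb_j\cos j\theta\Big),\qquad0<\theta<\pi.$$

The nonzero frequencies of $\phi((2k+2)\theta)$ exceed $2k$. Hence $\int D_1(z)T_j(z/B)\,dz=b_j$ for $j\le k$.

The support $\mathcal E$ of $D_1$ has measure $O(k^{-A})$, and $\sin\theta\ge c/k$ on it. Consequently, $D_1$ and each of its derivatives are $O(k^{-R})$ for every $R$. The function $D=D_0-D_1$ vanishes near $\pm B$ and is orthogonal to all polynomials of degree at most $k$.

*Step 3: the densities.* Call a quantity *small* if it is $O(k^{C_0-A})$ with $C_0$ independent of $A$. Let

$$\mu=\mathcal N^{-1}p_*\,(1+w\circ F_*)\,1_{\mathcal E^c},$$

where $\mathcal N$ is the normalizing constant. By (4.8) and $p_*\le Ck$, both $\mathcal N-1$ and the integrals $\int(\mu-p_*)T_j(z/B)\,dz$, $j\le k$, are $O(k^{1-A})$.

Let $q$ be the $L^2[-B,B]$ projection of $\mu-p_*$ onto polynomials of degree at most $k$. Expanding $q$ in Chebyshev polynomials gives

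$$\|q\|_2^2=\int q(\mu-p_*)\le Ck^{2-A}\|q\|_\infty.$$

For polynomials of degree at most $k$ we have $\|q\|_\infty\le Ck\|q\|_2$ and Markov's inequality $\|q'\|_\infty\le Ck^2\|q\|_\infty$. Thus $q$ is small in $C^{r+2}$.

For a sufficiently small constant $c_1>0$, put

$$\tau=c_1h^\beta/\eta\le c_1h,\qquad p_0=p_*+q,\qquad p_1=p_0+\tau D'.$$

Property (b) holds by construction, including for the moment of order zero. Also $F_1-F_0=\tau D$, which vanishes wherever $\mu>0$.

Write

$$\Psi_i=F_i\circ f_*=\mathrm{id}+i\tau u+e_i,$$

where $e_i$ is small in $C^{r+2}$. Since $p_i/p_*=\Psi_i'\circ F_*$, we have $|p_i/p_*-1|\le1/8$ for small $c_1$, large $A$ and large $k$. Thus $p_i>0$ and $\mu\le\frac74p_*\le2p_i$, which proves (c).

*Step 4: the regression functions.* We have $f_i=f_*\circ\Psi_i^{-1}$. Put $\Psi=\mathrm{id}+\tau u$. The first derivatives of $\Psi,\Psi_0,\Psi_1$ lie in $[1/2,2]$, and their derivatives up to order $r+2$ are $O(k^{r+1})$. The formulas for derivatives of an inverse show that $f_0-f_*$ and $f_1-f_*\circ\Psi^{-1}$ are small in $C^{r+1}$. Fix $A$ so large that both are $o(h^\beta)$ in that norm.

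The map $\Psi$ preserves $[1/4,3/4]$, where $f_*$ is affine, and is the identity elsewhere. Hence $f_*\circ\Psi^{-1}-f_*=\eta(\Psi^{-1}-\mathrm{id})$.

The function $\tilde u(y)=u(hy)$ is uniformly bounded in $C^{r+2}$. With $t=\tau/h\le c_1$, the inverse of $y+t\tilde u(y)$ is $y-t\tilde u(y)+O(t^2)$ in $C^{r+1}$. Rescaling gives

$$(f_*\circ\Psi^{-1}-f_*)^{(j)}(x)=-c_1h^{\beta-j}\{\tilde u^{(j)}(x/h)+O(c_1)\},\qquad0\le j\le r+1.\tag{4.9}$$

This perturbation has $\|\cdot\|_\beta$ norm at most $Cc_1$, where the Hölder seminorm is bounded by using both $j=r$ and $j=r+1$. Its first derivative tends uniformly to zero. For small $c_1$ we conclude that $f_0,f_1\in\mathcal F_\lambda$.

Finally, $\|\tilde u^{(d)}(\cdot/h)\|_2\to\|\chi\|_2\|\psi^{(d)}\|_{L^2[0,1]}>0$ and $h^\beta\le C/k$. The rest of (a) follows from (4.9). ∎

These propositions lead to the main results.

**Theorem 4.1.** *Under (A), for every nonincreasing sequence $a_m\to0$ in $(0,1]$,*

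$$R_n^\alpha\ge R_n^\rho\ge c\big(n^{-2s/(2\beta+1)}+k_n^{-2s/\gamma}\big).$$

*The bound holds even if the design is known to have uniform marginals.*

**Proof of Theorem 4.1.** For i.i.d. uniform design and Gaussian errors, the minimax MISE over a $\|\cdot\|_\beta$-ball of any fixed positive radius is at least $cn^{-2s/(2\beta+1)}$ [1]. The class $\mathcal F_\lambda$ contains such a ball centred at $\frac12(\lambda+M)(x-\frac12)$. This gives the first term.

For the second term we use the moment comparison of [9] [10]. Suppose that two laws on $[-M,M]$ share their first $k$ moments. Convolve each with $N(0,1)$ and expand the difference in Hermite polynomials. By the Cauchy–Schwarz inequality, the total variation distance is at most

$$\Big(\sum_{j>k}M^{2j}/j!\Big)^{1/2}\le e^{-(k\log k)/3}\tag{4.10}$$

for large $k$. Apply Proposition 4.3 with $k=\lceil8k_n\rceil$. Then (4.10) is at most $(a_n/n)^2$.

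Let $(\xi_t)$ be i.i.d. Bernoulli variables with $\Pr(\xi_t=0)=2^{-1/n}$, and put

$$S_t=1\{\xi_{t-n+1}=\dots=\xi_t=0\}.$$

Then $\Pr(S_t=1)=1/2$ and $\Pr(S_1=\dots=S_n=1)\ge1/4$.

Under hypothesis $i\in\{0,1\}$, draw the $Z_t$ independently given $(S_t)$. Use the density $\mu$ if $S_t=1$, and $2p_i-\mu$ otherwise. Put $X_t=F_i(Z_t)$ and $Y_t=Z_t+\varepsilon_t$, with independent Gaussian errors. The marginal density of $Z_t$ is $p_i$, so $X_t$ is uniform. Model (A) holds with $f=f_i$.

We check Condition 2. By (b) and (4.10), the two conditional laws of $Y_t$ are at total variation distance at most $(a_n/n)^2$. By maximal coupling, $(Y_t)$ can be generated from $(S_t)$ and independent i.i.d. pairs $(\iota_t,U_t)$ as follows. The variable $Y_t$ is a function of $(S_t,\iota_t,U_t)$, it does not depend on $S_t$ when $\iota_t=0$, and $\Pr(\iota_t\neq0)\le(a_n/n)^2$.

For $t\ge n$, the variable $S_t$ involves only $\xi_l$ with $l\ge1$. Hence $\rho_m=0$ for $m\ge n$.

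Let $\Omega$ be the event that $\iota_t\neq0$ for some $1\le t\le n$. Take a centred $U\in L^2(\mathcal A)$ and any $V\in L^2(\mathcal B_1)$. Both $\Omega$ and $V1_{\Omega^c}$ are determined by $(\xi_t,\iota_t,U_t)_{t\ge1}$, so each is independent of $U$. Therefore

$$|EUV|=|E\,U1_\Omega V|\le\Pr(\Omega)^{1/2}\|U\|_2\|V\|_2\le a_n\|U\|_2\|V\|_2.$$

Thus $\rho_m\le a_n\le a_m$ for $m<n$, and Condition 2 holds.

By (c), the data have the same conditional law under both hypotheses on the event $\{S_1=\dots=S_n=1\}$. The average of the two risks is therefore at least

$$\tfrac1{16}\|f_0^{(d)}-f_1^{(d)}\|_2^2\ge ck_n^{-2s/\gamma}.\qquad∎$$

**Theorem 4.2.** *Assume (A), and let $\log(1/a_m)$ be regularly varying. Then*

$$R_n^\rho\asymp n^{-2s/(2\beta+1)}+k_n^{-2s/\gamma}.$$

*If also $a_m=O(m^{-\theta})$ for some $\theta>0$, then $R_n^\alpha$ has the same order. In both cases the estimator (3.2) attains this order.*

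**Proof of Theorem 4.2.** Only the upper bound remains. Take $\kappa_*<\kappa<\gamma/(2\beta)$ and $b=2\beta/\gamma$. Then $\kappa<1/2$ and $b<1/\kappa$. Let $N$ be as in Proposition 4.2.

Fix a large $C_2\ge\max(M,2C_1)$. Call a dyadic interval $I$ of length $H$ *steep* if $|f^{(d)}(x)|>C_2H^s$ for some $x\in I$. We claim that $f$ then increases by at least $\delta=cH^\gamma\le1$ on every subinterval $I'\subset I$ of length $H/(3(2r+1))$.

This is immediate if $\lambda>0$. If $\lambda=0$, let $P$ be the Taylor polynomial of degree $r$ at $x$. Since $d\ge1$, equivalence of norms on polynomials modulo constants gives

$$\operatorname{osc}_{I'}P\ge cH^d|P^{(d)}(x)|\ge cC_2H^\beta.$$

As $|f-P|\le MH^\beta$ on $I$ and $f$ is monotone, the claim follows for large $C_2$.

Fix $H$. To each piece of each steep interval, with endpoints $x'<x''$, associate

$$V=(f(x'),f(x'')),\qquad W=f(\text{middle third of the piece}).$$

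By monotonicity and the claim, these deterministic sets satisfy the hypotheses of Proposition 4.2. Moreover $\nu(W)\ge4c_0H$. If the piece has fewer than $c_0nH$ design points, then $\nu_n(V)<c_0H$, so it contributes at least $c_0H$ to the sum in (4.2). The expected total length of the steep unfilled intervals is therefore at most

$$C\min\{1,(H^\gamma N)^{-b}\}.$$

For dyadic $H\in[h_n,1]$, these intervals cover $\{\Delta>C_2H^s\}$. Since $\Delta\le C_2$ and $b\gamma>2s$, inequality (3.3) gives

$$\text{MISE}\le Ch_n^{2s}+C\sum_{H}H^{2s}\min\{1,(H^\gamma N)^{-b}\}\le C\big(n^{-2s/(2\beta+1)}+N^{-2s/\gamma}\big).\tag{4.11}$$

No regularity of $(a_m)$ has been used so far.

The sequence $\Gamma_m$ is regularly varying. If its index is less than $\kappa$, Potter's bounds [14] give $\Gamma_n\le C\Gamma_m(n/m)^\kappa$ for $m\le n$. Otherwise $\Gamma_m\ge cm^{\kappa_*}$ for all $m$. In either case, the first choice of $N$ satisfies

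$$N\ge c\min(\Gamma_n,n^{\kappa_*}).$$

If $a_m$ decays at least polynomially, then $\Gamma_n\asymp k_n$, which settles Condition 1. In general $k_n\asymp\max(\Gamma_n,\log n/\log\log n)$. Under Condition 2, use the larger of the two permitted values of $N$ in (4.11). ∎

**Corollary 4.1.** *Assume (A), and let $a_m\to0$ be any nonincreasing sequence in $(0,1]$. Each of $R_n^\alpha$ and $R_n^\rho$ is $O(n^{-2s/(2\beta+1)})$ if and only if*

$$\liminf_{n\to\infty}\frac{\log(1/a_n)}{n^{\gamma/(2\beta+1)}\log n}>0.$$

**Proof of Corollary 4.1.** By Theorem 4.1, the i.i.d. rate forces $k_n\ge cn^{\kappa_*}$, which implies the stated condition. Conversely, the condition gives $\Gamma_m\ge cm^{\kappa_*}$ for all $m$. Hence $N\ge cn^{\kappa_*}$, and (4.11) applies. ∎

The upper bound uses two assumptions that are not listed in [5]: monotonicity, and i.i.d. errors independent of the whole design. Neither can simply be omitted.

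**Theorem 4.3.** *(i) Under (A), the minimax MISE over $\{\|f\|_\beta\le M\}$ is bounded away from zero, even if the design marginal is uniform and $(Y_i)$ is i.i.d.*

*(ii) Replace (A) by the assumption that $(X_i,Y_i)$ is strictly stationary and each $\varepsilon_i$ is $N(0,1)$ and independent of $X_i$. Then the minimax MISE over $\mathcal F_\lambda$ is at least $c(\log\log n/\log n)^{2s/\gamma}$, even if $(X_i)$ is i.i.d. uniform and $(Y_i)$ is i.i.d.*

**Proof of Theorem 4.3.** (i) Take a nonzero $\psi\in C_c^\infty((0,1/2))$ of small norm with $\psi(\frac12-x)=-\psi(x)$. Put $f_\pm(x)=\psi(x)\pm\psi(x-\frac12)$.

Toss one fair coin to select a half of $[0,1]$, and draw all $X_i$ independently and uniformly from that half. The law of $f_\pm(X_i)$ is the same on both halves, so $(Y_i)$ is i.i.d. When the left half is selected, the two hypotheses give the same law for the data. The minimax risk is thus at least $\frac12\|\psi^{(d)}\|_2^2$.

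(ii) Let $\varphi$ be the standard normal density. Apply Proposition 4.3 with $k=\lceil C\log n/\log\log n\rceil$, and put

$$P_i(x,y)=\varphi(y-f_i(x)),\qquad q_i(y)=\int_0^1P_i(x,y)\,dx.$$

By (4.10), $\|q_0-q_1\|_1\le n^{-8}$ for large $C$. The $q_i$ are 1-Lipschitz, so $\|q_0-q_1\|_\infty=O(n^{-4})$.

Let $L=M+2\sqrt{\log n}$ and define

$$\Xi_0(x,y)=\{P_0(x,y)-P_1(x,y)-q_0(y)+q_1(y)\}1_{\{|y|\le L\}},$$

$$\Xi(x,y)=\Xi_0(x,y)-1_{[0,1]}(y)\int\Xi_0(x,y')\,dy'.$$

Both marginals of $\Xi$ vanish. By the Gaussian tail bound, the last integral is $O(n^{-2})$ uniformly in $x$.

On $|y|\le L$ we have $P_1\ge n^{-2-o(1)}$. There also $P_0/P_1\to1$ uniformly, because $L\|f_0-f_1\|_\infty\to0$. On $0\le y\le1$ we have $P_1\ge c$. It follows that

$$|\Xi|\le P_1,\qquad\|P_1+\Xi-P_0\|_1=O(n^{-2}).$$

Under $f_0$, sample independently from $P_0$. Under $f_1$, toss one fair coin and then sample independently from $P_1+\Xi$ or from $P_1-\Xi$. These two densities have the same marginals and average to $P_1$, so all the stated assumptions hold.

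The two laws of the sample have a common part of mass at least $1/2-O(1/n)$. Proposition 4.3(a) completes the proof. ∎

**Remark 4.1.** Suppose that (A) holds and that the design itself has summable strong mixing coefficients. The empirical frequency of any piece then has variance at most $C/n$. An interval of length $H$ is therefore unfilled with probability at most $C/(nH^2)$. The argument leading to (4.11) gives

$$\text{MISE}\le Ch_n^{2s}+Cn^{-1}\sum_{h_n\le H\le1}H^{2s-2}\le Cn^{-2s/(2\beta+1)},$$

with the sum over dyadic $H$, and it does not need monotonicity. The slower rates above thus come from placing the mixing condition on the responses.

**Remark 4.2.** Theorem 4.3(i) shows that the rate stated in [5] cannot hold under mixing of $(Y_i)$ alone. It does not contradict results that assume mixing of the pairs. Theorem 4.1 shows that monotonicity does not restore that rate under $\rho$-mixing with no prescribed speed. The upper bounds here concern the estimator (3.2), not the wavelet estimator of [5].

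## 5. Conclusion

Under (A), mixing of the responses carries a limited amount of information about the design. For monotone Hölder functions, the i.i.d. rate for derivatives survives exactly when $\log(1/a_n)$ is at least of order $n^{\gamma/(2\beta+1)}\log n$. The threshold exponent is $1/(2\beta+1)$ when the slope has a positive lower bound, and $\beta/(2\beta+1)$ when flat stretches are allowed. Polynomial mixing of any order gives only a logarithmic rate. We have not treated adaptation to $s$, the case $d=0$, or non-Gaussian errors.
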